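# Learning Acyclic Networks and Unimodular Systems Using Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Karpinski proved that monotone read-once formulas on $n$ variables can be learned exactly in time $O(n^3)$ with $O(n^3)$ membership queries [HK]. With Angluin they reduced the number of queries to $O(n^2)$ [AHK]. These formulas are the series-parallel directed networks. We remove the series-parallel assumption: *every* acyclic network with $n$ arcs can be learned in time $O(n^3)$ with $O(n^2)$ queries, and this number of queries is optimal.

More generally, we consider functions whose minterms are the vertices of an unknown 0/1 polytope $\{x\ge 0: Ax=b\}$. If $A$ is totally unimodular, we learn the function in polynomial time with an optimal $\Theta(n^2)$ queries. This includes the perfect matching function of an unknown bipartite graph. If the subdeterminants of $A$ are bounded by a constant $\Delta$, learning still takes polynomial time, and the query complexity is $n^{\Theta(\Delta)}$. If moreover $A$ is a 0/1 matrix and $b$ is all ones, it is $\Theta(n^{\Delta+1})$. Polynomial time learning fails without the 0/1 condition, without the bound on subdeterminants, or (if $P\ne NP$) without boundedness.

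## 1. Introduction

Let $V$ be a set of $n$ variables. We identify an assignment with its set of true variables, and a set with its 0/1 vector. We write $\setminus$ for set difference and $-$ for vector subtraction. A *minterm* of a monotone function $f$ is a minimal set $S$ with $f(S)=1$, and a *maxterm* is a minimal set meeting every minterm.

A *network* is a directed multigraph, with distinguished nodes $s\ne t$, whose arcs are the variables. It defines the function with $f(S)=1$ iff $S$ contains a path from $s$ to $t$. Reading AND as series composition and OR as parallel composition turns a monotone read-once formula into an acyclic network.

More generally, let $A$ be an integer matrix with columns indexed by $V$, and let $P=\{x\ge0: Ax=b\}$. The system $(A,b)$ defines the function with $f(S)=1$ iff some point of $P$ has its support in $S$. For a positive integer $\Delta$, we call $(A,b)$ a *$\Delta$-system* if

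- (i) $P$ is bounded,
- (ii) every vertex of $P$ is a 0/1 vector, and
- (iii) every square submatrix of $A$ has determinant at most $\Delta$ in absolute value.

When $\Delta=1$, the matrix is *totally unimodular*. The unit flow equations of an acyclic network form a 1-system. So do the degree equations for perfect matchings in a bipartite graph.

A *choice set* is a set that meets every minterm in exactly one variable. A system has the *choice property* if every variable on which $f$ depends lies in a choice set. All 1-systems have this property (Proposition 1). So do the *exact cover* $\Delta$-systems, in which $A$ is a 0/1 matrix and $b$ is all ones, since their rows are choice sets.

The learner is told only $V$ and $\Delta$. It may ask for $f(S)$ for any $S$ (a *membership query*), and it must identify $f$ exactly.

Hellerstein and Karpinski gave the first polynomial time algorithm for monotone read-once formulas [HK], and the algorithm of [AHK] uses $O(n^2)$ queries. Raghavan and Schach extended this query bound to undirected networks [RS]. Polynomial time algorithms are also known for monotone read-once threshold formulas [BHHK] and for binary matroid ports [CH].

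All these classes consist of matroid ports, and acyclic networks already go beyond them. The directed bridge computes $ac\vee bd\vee aed$. Setting $e=1$ leaves $ca\vee ad\vee db$, which is one of Seymour's excluded minors for matroid ports [S]. Our classes do not contain those of [RS], [BHHK] or [CH], and so extend read-once formulas in a different direction. (Learning a directed graph by path queries [JR] is a separate problem, in which the nodes are visible.)

The algorithm of [HK] rests on the fact that a minterm and a maxterm of a read-once function share exactly one variable [KLNSW]. In an acyclic network they can share $\Omega(n)$. For example, take a path $s=v_0,\dots,v_{2m+1}=t$, and add arcs from $s$ to the other even nodes and from the other odd nodes to $t$. The arcs $v_{2i}v_{2i+1}$ form a maxterm lying inside the path. We replace the intersection property by a covering lemma (Lemma 5).

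Section 2 proves a lower bound of $\Omega(n^{\Delta+1})$ queries and shows that each of (i)–(iii) is needed. Section 4 learns all $\Delta$-systems with $O(n^{2\Delta+2})$ queries. Section 5 contains the main result, Theorem 4: with the choice property, $O(n^{\Delta+1})$ queries suffice. Its specialization to acyclic networks, Theorem 5, runs in time $O(n^3)$. It contains the theorem of [HK], and attains the bounds of [AHK] on the larger class. All algorithms are deterministic, and implied constants may depend on $\Delta$.

The closest work in method is that of Coullard and Hellerstein [CH]. From it we take the plan of building an ear decomposition and returning the span of the minterms found. They work over $GF(2)$, with no sign constraints. Finding a new minterm by switching off a known maxterm comes from [HK]. Theorem 1 adapts Angluin's hard family of monotone DNF formulas [A].

## 2. Lower Bounds for Learning Linear Systems

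**Theorem 1:** Let $n\ge\Delta+2$. Learning exact cover $\Delta$-systems requires at least $\frac23\lfloor (n-1)/(\Delta+1)\rfloor^{\Delta+1}-1$ queries in the worst case, even for a randomized algorithm that succeeds with probability $2/3$. The bound for $\Delta=1$ also holds for acyclic networks.

**Proof:** Fix $z\in V$ and split the other variables evenly into blocks $B_1,\dots,B_{\Delta+1}$. Choose $e_i\in B_i$ for each $i$, and consider the equations

$$x_z+\sum_i x_{e_i}=1,\qquad x_j+\sum_{h\ne i}x_{e_h}=1\quad(j\in B_i\setminus\{e_i\}).$$

They give $x_j=x_{e_i}+x_z$. Hence $P$ is the simplex with vertices $B_1,\dots,B_{\Delta+1}$ and $q=V\setminus\{e_1,\dots,e_{\Delta+1}\}$.

All columns other than the $e_i$ are unit vectors, so it suffices to check (iii) on the columns $e_i$. A nonsingular $k\times k$ submatrix there has distinct rows, each with at most one zero. If one row is all ones, subtracting it from the others shows that the determinant is $\pm1$. Otherwise the submatrix is the all-ones matrix minus a permutation matrix. Its determinant is then $\pm(k-1)$, and $k-1\le\Delta$.

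Let $f_0$ have the blocks as its minterms. Every proper superset of $q$ contains a block, so $f$ differs from $f_0$ only at $q$. A deterministic algorithm with $Q$ queries is therefore correct for at most $Q+1$ of the $\prod_i|B_i|$ choices of $q$. These are the choices it queries when answered according to $f_0$, and one more. Averaging over the random bits gives the bound.

For $\Delta=1$, arrange $B_1$ and $B_2$ as internally disjoint paths from $s$ to $t$, with $e_1$ last and $e_2$ first. Let $z$ run from the tail of $e_1$ to the head of $e_2$. This acyclic network defines $f$. □

Blocks of size two show that $2^{\Omega(n)}$ queries are needed if (iii) is dropped. We turn to the other two conditions.

**Theorem 2:** (a) If $P\neq NP$, no deterministic polynomial time algorithm learns networks that may have cycles, although their flow equations satisfy (ii) and (iii) with $\Delta=1$. (b) Learning systems that satisfy (i) and (iii) with $\Delta=1$ requires $2^{\Omega(n)}$ queries.

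**Proof:** (a) It is NP-complete to decide whether a directed graph has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [FHW]. Given an instance, put $s=s_1$ and $t=t_2$, add an arc $z$ from $t_1$ to $s_2$, and call the resulting function $f$. Define $f_0$ in the same way, but with $z$ joining two new nodes. The two paths exist iff $f\ne f_0$.

Run the learner on $f_0$ and evaluate $f$ at each query. If $f\neq f_0$, some query separates them, since otherwise the learner would give the same output on both. This decides the instance.

(b) Let $n=4k$. Take variables $x_i,y_i$ for $1\le i\le 2k$, with equations $x_i+y_i=w_i$ and $\sum_i x_i=\theta$. The matrix is totally unimodular. For a $k$-set $I$ of indices, put $w_i=4k-2$ on $I$ and $w_i=4k$ elsewhere, and let $\theta=4k^2-2k+1$. Then $w(I)<\theta$. For $J\ne I$, we have $w(J)>\theta$ if $|J|\ge k$ and $w(J)<\theta$ if $|J|<k$.

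Given $S$, let $J=\{i:x_i\in S\}$ and $J'=\{i:y_i\notin S\}$. Then $f(S)=1$ iff $J'\subseteq J$ and $w(J')\le\theta\le w(J)$. The query with $J=I$ and $J'=\emptyset$ shows that different sets $I$ give different functions. But each query has the same answer for all $I\notin\{J,J'\}$. So at least $(\binom{2k}{k}-1)/2$ queries are needed. □

## 3. Preliminaries

Fix a $\Delta$-system defining $f$. Two queries detect a constant function, so we assume that $f$ is not constant. For standard facts about polytopes and linear programming, see [Sc].

Let $P(S)$ be the face of $P$ consisting of the points supported in $S$, and let $A_S$ be the submatrix with columns $S$. A vertex $p$ is the only point of $P(p)$, because the columns of $A_p$ are independent. Thus the minterms of $f$ are exactly the vertices of $P$.

Call $U$ *closed* if it is a nonempty union of minterms. The average $c_U$ of the minterms inside a closed set $U$ has support exactly $U$. Hence the affine hull of $P(U)$ is $\{x: Ax=b,\ \mathrm{supp}\,x\subseteq U\}$. This has two consequences:

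- $P(U)$ is the nonnegative part of its affine hull.
- A linear function of the coordinates in $U$ is constant on $P(U)$ iff its coefficient vector lies in the row space of $A_U$.

A *basis* of $U$ is a list of minterms forming an affine basis of this hull. To learn $f$, it suffices to find a basis of the union of all minterms. The equations of its affine hull then form a system defining $f$.

A *weighting* of $U$ is a vector $r\ge0$ supported in $U$ such that $r\cdot p=1$ for every minterm $p\subseteq U$. The weightings form a polytope $R(U)\subseteq[0,1]^U$. A basis of $U$ gives an explicit description of $R(U)$, so we can solve linear programs over it without queries. Every weighting $r$ satisfies $f(U\setminus\mathrm{supp}\,r)=0$.

A minterm $q\not\subseteq U$ is an *ear* of $U$ if no minterm $q'$ satisfies $\emptyset\ne q'\setminus U\subsetneq q\setminus U$. In the following lemmas $U$ is closed.

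**Lemma 1:** Let $q,q'$ be minterms with $q'\setminus U\subseteq q\setminus U$. For small $\epsilon>0$, the point $c_U+\epsilon(q-q')$ lies in $P$ and has support $U\cup(q\setminus q')$.

**Proof:** The point satisfies $Ax=b$. It is positive on $U$ for small $\epsilon$. Outside $U$ it equals $\epsilon$ on $q\setminus q'$ and zero elsewhere. □

**Lemma 2:** If $q$ is an ear of $U$, then appending $q$ to a basis of $U$ gives a basis of $U\cup q$.

**Proof:** Clearly $q$ is outside the affine hull of $P(U)$. Any minterm $q'\subseteq U\cup q$ not contained in $U$ agrees with $q$ outside $U$. So $q'-q$ is supported in $U$ and lies in the kernel of $A$. It is therefore parallel to the affine hull of $P(U)$. □

The *denominator* of a rational vector $r$ is the least positive integer $D$ for which $Dr$ is integral.

**Lemma 3:** Let $r$ be a vertex of $R(U)$ with denominator $D$. Then the entries of $Dr$ are at most $\Delta$, and $|D-D(r\cdot q)|\le\Delta$ for every ear $q$ of $U$.

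**Proof:** Call a nonzero vector $u$ in the row space of $A_X$ *elementary* if every vector of that space supported in $\mathrm{supp}\,u$ is a multiple of $u$. We first recall the standard fact that an elementary vector with coprime integer entries has all its entries in $[-\Delta,\Delta]$ (cf. [ENV]).

Let $A'$ consist of a maximal independent set of $\rho$ rows of $A_X$. Since $u$ is elementary, the columns of $A'$ on which $u$ vanishes have rank $\rho-1$. Choose a basis $J$ of these columns. The vector $(\det(A'_J,A'_j))_{j\in X}$ is nonzero, is integral, lies in the row space, and vanishes wherever $u$ does. It is thus an integer multiple of $u$, and (iii) gives the fact.

Now $r$ lies in the row space of $A_U$. Let $u$ be a vector of that space supported in $\mathrm{supp}\,r$, with value $\lambda$ on $P(U)$. Then $r\pm\epsilon(u-\lambda r)\in R(U)$ for small $\epsilon$, so $u=\lambda r$. Hence $r$ is elementary. The gcd of the entries of $Dr$ divides $D=Dr\cdot p$, where $p\subseteq U$ is any minterm. By the minimality of $D$, this gcd is 1. This proves the first claim.

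Choose $z\in q\setminus U$, and extend $r$ to $\hat r$ by setting $\hat r_z=1-r\cdot q$. Then $\hat r\cdot q=1$. By Lemma 2, $\hat r$ is constant on $P(U\cup q)$, so it lies in the row space of $A_{U\cup q}$.

Let $u$ be a vector of this row space supported in $\mathrm{supp}\,\hat r$. Its restriction to $U$ is some multiple $\lambda r$. Then $u-\lambda\hat r$ is supported in $\{z\}$ and takes equal values at $p$ and $q$, so it is zero. Thus $D\hat r$ is elementary with coprime integer entries, and its entry at $z$ gives the second claim. □

**Lemma 4:** Let $w\ge0$ be nonzero and supported in $U$, with $w\cdot p\le1$ for every minterm $p\subseteq U$. Then $w\le r$ for some $r\in R(U)$, and $w\cdot q\le\Delta+1$ for every ear $q$ of $U$.

**Proof:** Let $\mu\in(0,1]$ be the maximum of $w$ on $P(U)$. Linear programming duality gives $y$ with $yA_U\ge w$ and $y\cdot b=\mu$. Take $r=yA_U/\mu$. By Lemma 3, every vertex of $R(U)$ gives $q$ weight at most $\Delta+1$. The same then holds for $r$, and so for $w$. □

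**Proposition 1:** Every 1-system has the choice property.

**Proof:** Let $U$ be the union of all minterms and let $z\in U$. Apply Lemma 4 to the unit vector at $z$. It shows that some vertex $r$ of $R(U)$ has $r_z=1$. By Lemma 3 its denominator is 1, so $r$ is a choice set containing $z$. □

Both algorithms rest on the next lemma. It says that, to make a weighting avoid an unknown ear, it is enough to guess a few of its coordinates.

**Lemma 5:** Let $q$ be an ear of $U$, and let $r\in R(U)$ satisfy $r\cdot q=0$. Put $K=\mathrm{supp}\,r$. There is a set $E\subseteq K$ with $r\cdot E\le\Delta+1$ such that

- (a) every $i\in q\cap U$ lies in a minterm $p\subseteq U$ with $p\cap K\subseteq E$, and
- (b) every $r'\in R(U)$ with $r'\ge r$ on $E$ satisfies $r'\cdot q=0$.

**Proof:** If $q\cap U=\emptyset$, take $E=\emptyset$. Otherwise note that $K$ satisfies (a), since $U$ is closed. Let $E$ be a minimal subset of $K$ satisfying (a). It is nonempty because every minterm in $U$ meets $K$.

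Let $X$ be the union of the minterms $p\subseteq U$ with $p\cap K\subseteq E$. Then $X$ is closed, $X\cap K\subseteq E$, and $q\setminus X=q\setminus U$. Every minterm $q'\subseteq X\cup q$ has $q'\setminus X=q'\setminus U$, so $q$ is also an ear of $X$.

For each $g\in E$, the set $E\setminus\{g\}$ violates (a) at some variable $i(g)\in q\cap U$. Thus every minterm inside $X$ that contains $i(g)$ also contains $g$. Move the weight of each $g$ to $i(g)$, by setting

$$w_i=\sum_{g\in E:\ i(g)=i}r_g .$$

Every minterm $p\subseteq X$ has $w\cdot p\le r\cdot p=1$, while $w\cdot q=r\cdot E$. Lemma 4, applied to $X$, gives $r\cdot E\le\Delta+1$.

For (b), take $i$ and $p$ as in (a). Then $r'\cdot(p\cap E)\ge r\cdot(p\cap E)=1=r'\cdot p$. So $r'$ vanishes on $p\setminus E$. This set contains $i$, because $q\cap K=\emptyset$. □

## 4. Learning Arbitrary Δ-Systems Using Membership Queries

Write Query$(S)$ for a membership query. We use the procedure Findmin$(W)$ of [HK]. Given $W$ with $f(W)=1$, it tries to delete each variable in turn, and returns a minterm inside $W$ after at most $n$ queries.

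Given a family $\mathcal Y$ of subsets of $U$, call $Z\subseteq V\setminus U$ *good* if $f(Y\cup Z)=1$ for some $Y\in\mathcal Y$. This can be tested with $|\mathcal Y|$ queries. The following procedure is applied to a good set.

```
Shrink(𝒴, Z)
{  for each z ∈ Z
      if Z \ {z} is good then Z := Z \ {z}
   choose Y ∈ 𝒴 with Query(Y ∪ Z) = 1
   return Findmin(Y ∪ Z)
}
```

Supersets of good sets are good, so the final $Z$ is a minimal good set. The returned minterm $q$ therefore has $q\setminus U=Z$. The procedure makes $O(n|\mathcal Y|)$ queries.

**Lemma 6:** From a basis of $U$ one can compute, in time $n^{O(\Delta^2)}$, a family $\mathcal R$ of $O(n^{2\Delta})$ weightings such that every ear $q$ of $U$ has $r\cdot q=0$ for some $r\in\mathcal R$.

**Proof:** Consider every $D\in\{1,\dots,\Delta\}$ and every nonnegative integer vector $w$ on $U$ whose entries sum to at most $D(\Delta+1)$. If some $r'\in R(U)$ satisfies $r'\ge w/D$, find one, and list a vertex of $R(U)$ supported in $\mathrm{supp}\,r'$. Discard the listed vertices with denominator above $\Delta$, and group the rest by denominator.

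We thin out each group by the usual dimension argument for polynomials. Map each member to the vector of values of all monomials of degree at most $2\Delta$ in its coordinates. Keep a subfamily whose images form a basis for the span of all the images. The members kept form $\mathcal R$, so $|\mathcal R|\le\Delta\binom{n+2\Delta}{2\Delta}$.

Let $q$ be an ear and let $z\in q\setminus U$. By Lemma 4, some weighting of $U\cup q$ equals 1 at $z$, and so vanishes on the rest of $q$. Its restriction to $U$ shows that the face $\{r\in R(U):r\cdot q=0\}$ is nonempty. By Lemma 3, every vertex of this face has denominator at most $\Delta$.

Take such a vertex $r^*$, with denominator $D^*$, and let $E$ be given by Lemma 5. The vector $w$ that equals $D^*r^*$ on $E$ and zero elsewhere is among those considered for $D^*$. By Lemma 5(b), the vertex listed for it lies on the same face. That vertex is therefore not discarded. Let $D$ be its denominator.

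By Lemma 3, $D(r\cdot q)\in\{0,1,\dots,2\Delta\}$ for every $r$ in group $D$. On this group, the polynomial

$$\phi(r)=\prod_{i=1}^{2\Delta}\bigl(D(r\cdot q)-i\bigr)$$

is nonzero exactly when $r\cdot q=0$. It is a linear function of the monomials, and it is nonzero on some member of the group. So it is nonzero on some member that was kept. □

**Algorithm 1:**

```
1. q := Findmin(V);  U := q;  BASIS := {q}
2. compute ℛ as in Lemma 6;  𝒴 := { U \ supp r : r ∈ ℛ }
3. if V \ U is not good then return BASIS
4. q := Shrink(𝒴, V \ U)                    /q is an ear of U/
   U := U ∪ q;  BASIS := BASIS ∪ {q};  go to 2
```

No member of $\mathcal Y$ contains a minterm. Together with Lemma 6, this shows that $Z$ is good iff it contains $q\setminus U$ for some minterm $q\not\subseteq U$. Hence Step 3 returns exactly when $U$ contains all minterms, and Step 4 finds an ear. By Lemma 2, BASIS remains a basis of $U$. There are at most $n$ iterations, each with $O(n^{2\Delta+1})$ queries. We have proved the following.

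**Theorem 3:** Functions defined by $\Delta$-systems can be learned in time $n^{O(\Delta^2)}$ with $O(n^{2\Delta+2})$ membership queries.

## 5. Learning with an Optimal Number of Membership Queries

We now assume the choice property. Algorithm 1 builds a new family of tests after every ear. Algorithm 2 instead creates at most one test for each set of at most $\Delta+1$ variables, and abandons a test permanently once it fails.

### 5.1. The algorithm

A successful test yields a minterm $q\not\subseteq U$, which need not be an ear. The first procedure converts it into one. The second creates the tests, which we call *probes*, for a set $N$ of variables that have just entered $U$.

```
Findear(U, q)
{  find a vertex r of R(U) with r·q = 0 and some coordinate equal to 1
   T := supp r
   𝒴 := { (U \ T) ∪ B : B ⊆ T, r·B < 1 }
   return Shrink(𝒴, q \ U)
}

Addprobes(U, N)
{  for each E ⊆ U with |E| ≤ Δ+1 and E ∩ N ≠ ∅
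      if some r ∈ R(U) equals 1 on all of E then
         choose one such r and add U \ supp r to PROBES
}
```

**Algorithm 2:**

```
1.  q := Findmin(V);  U := q;  BASIS := {q}
2.  PROBES := ∅;  Addprobes(U, U)
3.  while PROBES ≠ ∅ do {
       choose Y ∈ PROBES
3a.    if Query(Y ∪ (V \ U)) = 0 then delete Y from PROBES
3b.    else {
          q := Findear(U, Findmin(Y ∪ (V \ U)))     /q is an ear of U/
          N := q \ U;  U := U ∪ q;  BASIS := BASIS ∪ {q}
          Addprobes(U, N)                           /Y stays in PROBES/
       }
    }
4.  return BASIS
```

No probe contains a minterm. So the minterm passed to Findear in Step 3b is not contained in $U$.

**Lemma 7:** Given a minterm $q\not\subseteq U$, Findear returns an ear of $U$ after $O(n^\Delta)$ queries.

**Proof:** Let $K$ be a choice set containing some $z\in q\setminus U$. Then $K\cap U$ is a weighting of $U$ disjoint from $q$. So for some $e\in U$, the face of $R(U)$ given by $r\cdot q=0$ and $r_e=1$ is nonempty. Trying each $e$ finds the required vertex.

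By Lemma 3 this vertex has denominator at most $\Delta$, so its nonzero entries are at least $1/\Delta$. Each set $B$ therefore has at most $\Delta-1$ elements. Thus $|\mathcal Y|=O(n^{\Delta-1})$, which gives the query bound.

A set $Z$ is good iff $U\cup Z$ contains a minterm of $r$-weight less than 1. In particular, $q\setminus U$ is good. Let $q'$ be the minterm returned, and put $Z=q'\setminus U$. Then $r\cdot q'<1$, so $Z$ is nonempty, and $Z$ is a minimal good set.

Suppose a minterm $q''$ satisfies $\emptyset\ne q''\setminus U\subsetneq Z$. The minimality of $Z$ gives $r\cdot q''\ge1$. By Lemma 1, the point $c_U+\epsilon(q'-q'')$ lies in $P(U\cup(Z\setminus q''))$, and its weight is less than 1. Some vertex of that face also has weight less than 1. So $Z\setminus q''$ is good, contradicting the minimality of $Z$. □

By Lemmas 2 and 7, BASIS is always a basis of $U$. We must still show that the algorithm does not stop too early, even though old probes are never rebuilt.

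**Lemma 8:** When Algorithm 2 stops, $U$ contains every minterm.

**Proof:** Let $U_1\subset\dots\subset U_m$ be the successive values of $U$. For $k\ge2$, let $q_k$ be the ear of $U_{k-1}$ with $U_k=U_{k-1}\cup q_k$. Put $L=V\setminus U_m$. Every probe $Y$ was deleted at a time when $V\setminus U$ contained $L$. By monotonicity,

$$f(Y\cup L)=0\quad\text{for every probe }Y.\tag{1}$$

Suppose some minterm meets $L$. Let $k\ge1$ be least such that some minterm $q\subseteq U_k\cup L$ meets $L$, and choose such a $q$ with $q\cap L$ minimal. Then $q$ is an ear of $U_k$. We will find a probe containing $q\cap U_k$, which contradicts (1).

*Case 1: $k=1$.* The minterms $U_1$ and $q$ are distinct, so there is a variable $e\in U_1\setminus q$. The only weighting of $U_1$ with $r_e=1$ is the unit vector at $e$. Thus $E=\{e\}$ produces the probe $U_1\setminus\{e\}$, which contains $q\cap U_1$.

*Case 2: $k\ge2$.* Let $N=U_k\setminus U_{k-1}$. By the choice of $k$, there is a variable $j\in N\cap q$.

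We claim that $N\not\subseteq q$. Otherwise Lemma 1, applied to $U_{k-1}$, $q$ and $q_k$, gives a point of $P$ with support $U_{k-1}\cup(q\cap L)$. This point is a convex combination of minterms inside $U_{k-1}\cup L$, and one of them meets $L$. That contradicts the choice of $k$. So there is a variable $e\in N\setminus q$.

Let $K$ be a choice set containing $j$. Then $K\cap q=\{j\}$. Also $e\notin K$, because $q_k$ contains both $j$ and $e$. Since $q_k$ is an ear of $U_{k-1}$, every minterm inside $U_k$ contains both $j$ and $e$ or neither. Hence

$$K'=\bigl((K\cap U_k)\setminus\{j\}\bigr)\cup\{e\}$$

is a weighting of $U_k$, and it is disjoint from $q$.

Apply Lemma 5 to $U_k$, $q$ and $K'$, obtaining $E\subseteq K'$ with $|E|\le\Delta+1$. By part (a), $j$ lies in a minterm $p\subseteq U_k$ with $p\cap K'\subseteq E$. This minterm also contains $e$, so $e\in E$.

Thus $E$ meets $N$, and Addprobes$(U_k,N)$ considered it. The weighting $K'$ equals 1 on $E$, so a probe $U_k\setminus\mathrm{supp}\,r$ was created for $E$. By part (b), $r\cdot q=0$. This probe contains $q\cap U_k$. □

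Each set $E$ is considered at most once, when the last of its variables enters $U$. So Step 3a deletes $O(n^{\Delta+1})$ probes in all, at one query each. Step 3b is executed at most $n$ times, at $O(n^\Delta)$ queries each. The remaining work is dominated by $O(n^{\Delta+1})$ linear programs of polynomial size. Together with Theorem 1 and Proposition 1, this gives our main result.

**Theorem 4:** Functions defined by $\Delta$-systems with the choice property can be learned in time $n^{\Delta+O(1)}$ with $O(n^{\Delta+1})$ membership queries. In particular, all 1-systems can be learned in polynomial time with $O(n^2)$ queries. For every fixed $\Delta$, the number of queries is optimal up to a constant factor, even among randomized algorithms.

### 5.2. Acyclic networks

For an acyclic network we can avoid linear programming. We use two known results.

- *Graph realization* [BW]. Suppose the rows of a 0/1 matrix with $m$ columns and $k$ ones are the edge sets of paths in some tree. Then such a tree can be found in time $O(k\,\alpha(k,m))$, where $\alpha$ is the two-parameter inverse Ackermann function. This is $O(n^2)$ for a matrix with $O(n)$ rows and columns.
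- *Camion's theorem* (see [T, Section 9.2]). Two totally unimodular matrices with the same nonzero positions differ only by negating rows and columns. The signs can be found by one traversal of the nonzero entries.

Add a return arc from $t$ to $s$ to the part of the target network formed by $U$. The circulation space $C$ of this graph is spanned by the vectors $(p,1)$ with $p\in$ BASIS. We maintain a basis of $C$ as the rows of a matrix $(I\mid M)$, up to the order of the columns. When an ear $q$ arrives, we clear the old pivot columns from $(q,1)$ and take any new variable as its pivot. This costs $O(n^2)$ time.

The columns of $M$ form a spanning tree of the graph, and the rows of $(I\mid M)$ are its signed fundamental cycles. Graph realization yields a graph with the same unsigned fundamental cycles. Negating a row or column of $M$ amounts to reversing an arc, so Camion's theorem lets us orient this graph to have circulation space $C$. Deleting the return arc leaves a network $H$ whose unit flows are exactly $P(U)$. It is acyclic because $P(U)$ is bounded. Thus $H$ can be rebuilt after each ear in time $O(n^2)$.

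Every node of $H$ lies on a path from $s$ to $t$. The weightings of $U$ are the vectors $r_{uv}=\pi(v)-\pi(u)$, where $\pi$ is nondecreasing along arcs, $\pi(s)=0$ and $\pi(t)=1$. If a node set $W$ contains $s$, omits $t$ and has no entering arc, then the arcs leaving $W$ form a 0/1 weighting, and hence a vertex of $R(U)$. Both procedures can use such a set.

- In Addprobes, let $W$ consist of the nodes from which the tail of an arc of $E$ can be reached. If any weighting equals 1 on $E$, its potential $\pi$ is 0 on $W$ and 1 at the heads of $E$. So a suitable weighting exists iff every arc of $E$ leaves $W$.
- In Findear, let $W$ consist of the nodes reached from $s$ by moving backward along any arcs and forward along arcs of $q\cap U$. Some weighting has $r\cdot q=0$, and its potential vanishes on $W$. So $t\notin W$. By construction, no arc of $q$ leaves $W$.

Each of these $O(n^2)$ searches takes time $O(n)$, as does writing down each query. At the end we add the variables outside $U$ to $H$ as isolated arcs.

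**Theorem 5:** Acyclic networks with $n$ arcs can be learned in time $O(n^3)$ with an optimal $O(n^2)$ membership queries. The output is an equivalent acyclic network.

If the target is a read-once formula, the final network shows which pairs of variables share a minterm. The construction of [KLNSW], as used in [HK], then recovers the formula in time $O(n^3)$.

## 6. Extensions and open problems

The output for a 1-system can also be kept within the class being learned.

**Theorem 6:** Given a membership oracle for a 1-system, one can find a 1-system with the same polytope in polynomial time with $O(n^2)$ queries.

**Proof:** Run Algorithm 2, and put the equations of the affine hull of BASIS in reduced row echelon form. The coefficient matrix has the same kernel as the totally unimodular block diagonal matrix with blocks $A_U$ and $I_{V\setminus U}$. A full row rank matrix that contains an identity basis, and has the kernel of a totally unimodular matrix, is itself totally unimodular [ENV, Theorem 3.4]. □

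Condition (iii) enters Theorems 3 and 4 only through the bound on elementary vectors in Lemma 3. Both theorems therefore hold under that weaker hypothesis, which is a bound on circuit imbalance in the sense of [ENV].

Without the choice property, we have located the optimal exponent only between $\Delta+1$ and $2\Delta+2$. We also leave open whether perfect matching functions of nonbipartite graphs are learnable in polynomial time. Their degree equations can violate (ii).

## 7. Summary

Table 1 collects the bounds for learning from membership queries alone, with $\Delta$ fixed.

| Class | Queries | Time | Source |
|---|---|---|---|
| Monotone read-once formulas | $O(n^2)$ | $O(n^3)$ | [AHK] |
| Acyclic networks | $\Theta(n^2)$ | $O(n^3)$ | Theorems 1, 5 |
| 1-systems | $\Theta(n^2)$ | polynomial | Theorems 1, 4 |
| $\Delta$-systems with the choice property | $\Theta(n^{\Delta+1})$ | polynomial | Theorems 1, 4 |
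| All $\Delta$-systems | $\Omega(n^{\Delta+1})$, $O(n^{2\Delta+2})$ | polynomial | Theorems 1, 3 |
| Without (i) | not determined | not polynomial if $P\ne NP$ | Theorem 2 |
| Without (ii), or without (iii) | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ | Theorems 1, 2 |

Table 1: Cost of Exact Learning
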